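# Worst-Case Accuracy of Distributed Ellipsoid Algorithms: A Barrier for Polynomial Batches of Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study networks of processors that enclose a common feasible set in an ellipsoid by cutting local ellipsoids with constraints and keeping the smallest ellipsoid received. We ask how far the outcome can be from the minimum-volume enclosing ellipsoid when every update makes optimal use of a batch of $k$ constraints. The feasible set is a polytope given by $N$ affine constraints in dimension $d$, and ellipsoids are compared through the geometric mean of their semi-axes. If all batches are tried repeatedly, the ratio is $O((d\ln N)^{1/2})$ for $k=1$ and $O((d\ln N)^{1/4})$ for $k\ge2$. Our main result is that no polynomial batch size improves the second exponent in the worst case. For all $C\ge 1$ and $\xi>0$ there is a $C'$ with the following property. If $d$ is large and $d^{C'}\le N\le e^d$, an explicit polytope with at most $N$ constraints lies in a ball that no $d^C$ of these constraints can shrink, although the ball is too large by a factor $d^{-\xi}(d\ln N)^{1/4}$. The same polytope limits the accuracy of outer bounds built from selected constraints or sampled scenarios.

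## I. INTRODUCTION

Ellipsoids are a convenient way for processors to share what they know about a feasible set, since their description does not grow with the number of constraints. Chamanbaz, Notarstefano and Bouffanais [7] use this idea to solve uncertain convex feasibility problems over directed, time-varying networks. Each node cuts its ellipsoid with one sampled constraint and then adopts the smallest ellipsoid in its neighborhood. Their analysis concerns the center of the final ellipsoid. That ellipsoid also contains the whole robust feasible set, and in their sensor localization example it is therefore a guaranteed error bound. It is natural to ask how conservative this bound can be, and how many constraints a node must combine in one update to remove the conservatism.

Updates with one cut or two parallel cuts are classical [11], [18], and rank-two updates are studied in [9]. In [1], a network computes the best outer ellipsoid within the covariance intersection family. In [13], semidefinite approximations of the minimum-volume ellipsoid of a polytope are derived and shown to be at least as good as the scaled inscribed ellipsoid. Constraint-exchange algorithms [8], [16] and the scenario approach [6] rest on the fact that a few constraints determine the solution of a convex program. Quantitative Helly theorems [4], [14] ask how well a few constraints describe the size of the entire feasible set. For a centrally symmetric polytope with $N$ facets, sparsification [5] and randomized rounding [15] give $O(d)$ constraints that determine the size of the smallest enclosing ellipsoid up to a factor $O(\sqrt{\ln N})$. The classical obstruction in this area is the Euclidean ball [3]. Like any symmetric example, it needs $\exp(d^{\Omega(1)})$ constraints to produce a polynomial gap. One might therefore expect batches of some fixed polynomial size to be nearly lossless whenever $N$ is polynomial in $d$.

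In this paper we show that this expectation is false for polytopes without symmetry. We allow each node to compute the *exact* minimum-volume ellipsoid around the intersection of its current ellipsoid with *any* $k$ constraints of the network. For fixed $C$ and $\xi$, large $d$, and $d^{C'}\le N\le e^d$ with $C'=C'(C,\xi)$, the worst-case ratio at which this algorithm stops is as follows.

| Batch size | Lower bound | Upper bound |
|---|---|---|
| $k=1$ | $\frac18(d\ln N)^{1/2}$ | $8(d\ln 2N)^{1/2}$ |
| $2\le k\le d^C$ | $d^{-\xi}(d\ln N)^{1/4}$ | $4(d\ln 2N)^{1/4}$ |

The main contribution is the lower bound in the second row. To our knowledge, it is the first polynomial gap that holds against subfamilies of any prescribed polynomial size while the whole family also has polynomial size. It uses no complexity assumption. The construction applies the lifting of Sherali and Adams [17] to inequalities that a random word *rarely violates*. Any small group of the lifted inequalities is then harmless, while together they contract the feasible set at every level of the lifting. The upper bounds show that the exponent is the right one. They follow from a short argument combining products of two constraints, as used in [13], [17], with rounding in the manner of [15].

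Section II states the problem and Section III describes the batch algorithm. The bounds are proved in Section IV. Section V applies them to constraint selection and scenario sampling, and Section VI concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

We adopt the network model of [7]. There are $n$ nodes, and $(i,j)\in\mathcal E(t)$ means that node $i$ transmits to node $j$ in round $t$. The in-neighbors of $i$ form the set $\mathcal N_{\rm in}(i,t)$.

*Assumption 1 (Connectivity):* For some integer $L\ge1$, the union of the communication graphs over any $L$ consecutive rounds is strongly connected.

Node $i$ knows a set $\Theta_i(q)\subset\mathbb R^d$, $d\ge2$, which depends on an uncertainty $q\in\mathbb Q$. The robust feasible set is
$$\Theta=\bigcap_{i=1}^n\bigcap_{q\in\mathbb Q}\Theta_i(q).$$

*Assumption 2 (Affine constraints):* The sets $\Theta_i(q)$ are closed halfspaces, at most $N$ of them are distinct, and $\Theta$ is bounded with nonempty interior.

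We call these halfspaces the *constraints*. Any finite list of halfspaces can be dealt to the nodes in this form. For a set $S$ of constraints, $\Theta_S$ denotes their intersection.

Let $\operatorname{MVE}(K)$ be the minimum-volume ellipsoid containing $K$. The accuracy of an ellipsoid $\mathbf E\supset\Theta$ is measured by
$$\kappa(\mathbf E)=\left(\frac{\operatorname{Vol}(\mathbf E)}{\operatorname{Vol}(\operatorname{MVE}(\Theta))}\right)^{1/d}.$$
This ratio is affinely invariant. We often choose coordinates in which the ellipsoid under study is
$$\mathbf B=\{x\in\mathbb R^d:\|x\|^2\le d\}.$$
A probability measure is *isotropic* if it has zero mean and identity covariance. We use the following part of John's characterization [12].

*Theorem 1:* If $K\subset\mathbf B$ supports an isotropic probability measure, then $\operatorname{MVE}(K)=\mathbf B$.

Indeed, if $(x-c)^TW(x-c)\le1$ on $K$ with $W\succ0$, taking expectations gives $\operatorname{tr}W+c^TWc\le1$. Hence $\det W\le d^{-d}$, with equality only for $W=I/d$ and $c=0$.

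We also need two standard facts. First, the unit sphere of $\mathbb R^m$ has a $\frac12$-net $\mathcal U_m$, which satisfies
$$|\mathcal U_m|\le5^m,\qquad \|y\|\le2\max_{u\in\mathcal U_m}u^Ty\quad\text{for all }y\in\mathbb R^m.\tag{1}$$
Second, if $g_1,\dots,g_N$ are centered Gaussian variables with variances at most $s^2$, then
$$\mathbb E\max_j g_j^2\le4s^2\ln2N.\tag{2}$$
This follows from Jensen's inequality and $\mathbb E\exp(g_j^2/(4s^2))\le\sqrt2$.

## III. DISTRIBUTED BATCH ELLIPSOID METHOD

The algorithm has the same two steps as that of [7], with a stronger local update. A node may use up to $k$ constraints at once, either sampled locally or relayed by other nodes, and the center of its ellipsoid need not violate them. We place no limit on local computation.

The operator $\texttt{minvol}$ returns the ellipsoid of least volume among its arguments. Distinct ellipsoids can have equal volumes, so ties are broken by a fixed total order. Throughout, $\eta=1/(192d^2)$.

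---

**Algorithm 1** Distributed Batch Ellipsoid Algorithm

**Input:** batch size $k$ and an ellipsoid $\mathbf E_1^i\supset\Theta$ at each node $i$

**Evolution:**

(i) **Local update:**
- Select a batch $S$ of at most $k$ constraints.
- Compute $\mathbf E_+=\operatorname{MVE}(\mathbf E_t^i\cap\Theta_S)$.
- **If** $\operatorname{Vol}(\mathbf E_+)\le e^{-\eta}\operatorname{Vol}(\mathbf E_t^i)$, set $\mathbf E_t^i=\mathbf E_+$.

(ii) **Communication:**
- Set $\mathbf E_{t+1}^i=\texttt{minvol}\big(\{\mathbf E_t^j\}_{j\in\mathcal N_{\rm in}(i,t)\cup\{i\}}\big)$.

---

We call $\mathbf E\supset\Theta$ *$k$-stable* if no batch of at most $k$ constraints passes the test in step (i). The next assumption ensures that the network reaches such an ellipsoid. The lower bounds do not need it.

*Assumption 3 (Exhaustive batches):* For some integer $T$, during any $T$ consecutive rounds every set of at most $k$ constraints is contained in a batch selected by some node.

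The following lemma gives an explicit update from two halfspaces.

*Lemma 1 (Two-cut update):* Let $\|v\|,\|w\|\le2\sqrt d$ and $v^Tw\le-2$. Then $\{x\in\mathbf B:v^Tx\le1,\ w^Tx\le1\}$ lies in an ellipsoid of volume at most $e^{-\eta}\operatorname{Vol}(\mathbf B)$.

*Proof:* Let $\lambda=1/(48d^2)$. Every point of the set satisfies
$$\|x\|^2-d-\lambda(1-v^Tx)(1-w^Tx)\le0.\tag{3}$$
With $M=-\frac12(vw^T+wv^T)$ and $g=\frac12(v+w)$, this reads
$$x^T(I+\lambda M)x+2\lambda g^Tx\le d+\lambda.$$
We have $\operatorname{tr}M\ge2$, $\|M\|_F\le4d$ and $\|g\|^2\le4d$. In particular $I+\lambda M\succeq I/2$, so (3) defines an ellipsoid $\mathbf E$. Completing the square and using $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$ gives
$$\begin{aligned}
2\ln\frac{\operatorname{Vol}(\mathbf E)}{\operatorname{Vol}(\mathbf B)}
&\le d\ln\Big(1+\frac{\lambda+2\lambda^2\|g\|^2}{d}\Big)-\ln\det(I+\lambda M)\\
&\le\lambda+2\lambda^2\|g\|^2-\lambda\operatorname{tr}M+\lambda^2\|M\|_F^2\\
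&\le-\lambda+24d^2\lambda^2=-2\eta.\qquad\blacksquare
\end{aligned}$$

## IV. ANALYSIS OF THE DISTRIBUTED BATCH ELLIPSOID ALGORITHM

The next theorem describes where Algorithm 1 stops. Its fourth statement is our main result.

*Theorem 2 (Convergence and worst-case accuracy):*

(i) Under Assumptions 1–3, all nodes permanently hold the same $k$-stable ellipsoid $\mathbf E_{\rm sol}$ after at most
$$(2nL+T)\Big(1+\eta^{-1}\ln\frac{\min_i\operatorname{Vol}(\mathbf E_1^i)}{\operatorname{Vol}(\Theta)}\Big)$$
rounds.

(ii) Under Assumption 2, every $1$-stable ell satisfies $\kappa\le8(d\ln2N)^{1/2}$, and every $2$-stable ellipsoid satisfies $\kappa\le4(d\ln2N)^{1/4}$. If $\Theta$ is centrally symmetric, every $2$-stable ellipsoid satisfies $\kappa\le3\sqrt{\ln2N}$.

(iii) Let $d\ge8$ and $d^2\le N\le e^d$. There is a problem satisfying Assumption 2, with $\Theta\subset\mathbf B$, such that $\operatorname{MVE}(\mathbf B\cap\Theta_S)=\mathbf B$ whenever $|S|\le1$, and $\kappa(\mathbf B)\ge\frac18(d\ln N)^{1/2}$.

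(iv) For every $C\ge1$ and $\xi>0$ there are $C'$ and $d_0$ with the following property. If $d\ge d_0$ and $d^{C'}\le N\le e^d$, there is a problem satisfying Assumption 2, with $\Theta\subset\mathbf B$, such that
$$\operatorname{MVE}(\mathbf B\cap\Theta_S)=\mathbf B\quad\text{whenever }|S|\le d^C,\tag{4}$$
and
$$\kappa(\mathbf B)\ge d^{-\xi}(d\ln N)^{1/4}.\tag{5}$$
In particular, if $k\le d^C$ and all nodes start from $\mathbf B$, no node ever changes its ellipsoid.

*Proof:*

**Proof of the first statement**

Both steps preserve containment of $\Theta$, and neither moves a node's ellipsoid upward in the order used by $\texttt{minvol}$. Fix an ellipsoid held by some node. By Assumption 1, the set of nodes holding that ellipsoid or a smaller one gains a member every $L$ rounds, until it contains all nodes.

Let $\nu(t)$ be the least volume in the network at the start of round $t$. From round $t+nL$ on, all volumes are at most $\nu(t)$. If an update is accepted in the rounds $[t+nL,\,t+2nL+T)$, then
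$$\nu(t+2nL+T)\le e^{-\eta}\nu(t).$$
Otherwise, the nodes agree by round $t+2nL$, and their common ellipsoid survives the next $T$ rounds. By Assumption 3 it is $k$-stable, so it never changes again. Since $\nu(t)\ge\operatorname{Vol}(\Theta)$, the first alternative can occur in at most $\eta^{-1}\ln(\nu(1)/\operatorname{Vol}(\Theta))$ successive windows.

**Proof of the second statement**

Take the stable ellipsoid to be $\mathbf B$, and write a constraint as $u^Tx\le\beta$ with $\|u\|=1$. If $\beta\le1/(2\sqrt d)$, apply Lemma 1 with $v=2\sqrt d\,u$ and $w=-u/\sqrt d$. Since $w^Tx\le1$ on $\mathbf B$, this contradicts $1$-stability. The constraints can therefore be written as
$$v_j^Tx\le1,\qquad\|v_j\|<2\sqrt d.$$

In particular $0\in\Theta$. Translate $\operatorname{MVE}(\Theta)$ to the origin and dilate it by two. The resulting ellipsoid $\{x:x^TWx\le1\}$ contains $\Theta$, and
$$\kappa(\mathbf B)=2\sqrt d\,(\det W)^{1/(2d)}.\tag{6}$$
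For $x\ne0$, boundedness of $\Theta$ gives $\max_jv_j^Tx>0$, and $x/\max_jv_j^Tx$ belongs to $\Theta$. Hence $x^TWx\le\max_j(v_j^Tx)^2$. Averaging over a centered Gaussian vector with covariance $\Sigma$ and using (2), we obtain
$$\operatorname{tr}(W\Sigma)\le4\ln(2N)\max_jv_j^T\Sigma v_j.\tag{7}$$
The choice $\Sigma=I$ gives $\operatorname{tr}W\le16d\ln2N$. The first bound follows from (6) and the arithmetic–geometric mean inequality.

If $\mathbf B$ is $2$-stable, Lemma 1 also gives $v_j^Tv_l>-2$ for all $j,l$. Thus $-v_j/2\in\Theta$, and so $v_j^TWv_j\le4$. Taking $\Sigma=W$ in (7) yields
$$d(\det W)^{2/d}\le\operatorname{tr}W^2\le16\ln2N.$$
Substituting into (6) proves the second bound.

Suppose finally that $\Theta$ is centrally symmetric. Opposite facets have normals $v$ and $-\alpha v$ with $\alpha>0$, and $2$-stability gives $\alpha\|v\|^2<2$. Their distances from the origin have product greater than $1/2$, so the slab between them has half-width greater than $1/\sqrt2$.

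Move the origin to the center of symmetry. Then $\Theta=\{x:|a_j^Tx|\le1\ \forall j\}$ with $\|a_j\|^2<2$, and $\operatorname{MVE}(\Theta)=\{x:x^TW_0x\le1\}$ for some $W_0$. The argument for (7), with $\Sigma=I$, gives $\operatorname{tr}W_0\le8\ln2N$. Therefore $\kappa^2=d(\det W_0)^{1/d}\le8\ln2N$.

**Proof of the third statement**

Let $m=\lfloor\frac14\ln N\rfloor$, so that $1\le m\le d$ and $m\ge\frac18\ln N$. Split the coordinates into $\lceil d/m\rceil$ blocks of size at most $m$. On each block $x_{\rm b}$, impose $u^Tx_{\rm b}\le1/\sqrt d$ for all $u$ in a net as in (1). This uses at most $d\,5^m\le N$ constraints.

On $\Theta$ each block has norm at most $2/\sqrt d$, so $\|x\|^2\le8/m\le d$. It follows that
$$\kappa(\mathbf B)\ge\sqrt{dm/8}\ge\tfrac18\sqrt{d\ln N}.$$
A regular simplex inscribed in $\mathbf B$ has inradius $1/\sqrt d$, so each constraint contains such a simplex. The uniform measure on its vertices is isotropic, and Theorem 1 applies.

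**Proof of the fourth statement**

*Step 1: Parameters.* We may assume $\xi<1/4$. Put $\zeta=\xi/2$ and $\gamma=7(C+3)/\zeta$. Fix an integer $b\ge4$ so large that
$$\frac{b-1}{2}\ge(\gamma b^2)^{1/2-\zeta}.\tag{8}$$
Implied constants below depend only on $C$ and $\xi$. Define
$$\Lambda=(C+3)\ln d,\qquad h=\lceil6b\Lambda\rceil\le7b\Lambda,\qquad D_j=\sum_{i=0}^j\binom hi(b-1)^i.$$
Let $\ell$ be the least integer with $D_\ell\ge2d/\ln N$, and write $D=D_\ell$. Since $2\le2d/\ln N\le d$ and $D_j\ge3^j$ for $j\le h$, we have
$$1\le\ell\le1+\ln d\le h/2.$$
Moreover $D_\ell\le(1+hb)D_{\ell-1}$. As $h=O(\ln d)$, a sufficiently large $C'$ ensures that
$$\frac{2d}{\ln N}\le D\le\frac{2(1+hb)d}{\ln N}\le\zeta d.\tag{9}$$
Finally, set
$$m=\lfloor d/D\rfloor-1,\qquad p=d+1-(m+1)D.$$
Then $1\le m\le\frac12\ln N$ and $1\le p\le D\le\zeta d$.

*Step 2: A finite isotropic set.* Equip the group
$$\Omega=\mathbb Z_b^h\times\{\pm1\}^m\times\{\pm1\}^p$$
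with the uniform measure, and write its elements as $\omega=(z,\sigma,\tau)$. The word $z$ produces the gap. The signs $\sigma$ supply its dependence on $N$, and the signs $\tau$ only adjust the dimension.

For $A\subset\{1,\dots,h\}$ and $a\in\mathbb Z_b^A$, let $\mathbf 1_{A,a}$ be the indicator of the event $z_A=a$. Let $V_0$ be the span of these indicators over $|A|\le\ell$.

Let $H_A$ be the span of the products $\prod_{i\in A}f_i(z_i)$ in which every $f_i$ has zero mean, with $H_\emptyset$ the constants. These spaces are mutually orthogonal and $\dim H_A=(b-1)^{|A|}$. The functions of $z_A$ form the space $\bigoplus_{A'\subset A}H_{A'}$ (see [10]). Hence $V_0=\bigoplus_{|A|\le\ell}H_A$ has dimension $D$. Define the orthogonal sums
$$V'=V_0\oplus\sigma_1V_0\oplus\dots\oplus\sigma_mV_0,\qquad V=V'\oplus\operatorname{span}\{\tau_1,\dots,\tau_p\}.$$
Then $\dim V=d+1$. Choose an orthonormal basis $1,\phi_1,\dots,\phi_d$ of $V$ that ends with $\tau_1,\dots,\tau_p$. The random vector $\phi=(\phi_1,\dots,\phi_d)$ is isotropic.

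If $U$ is any translation-invariant space of functions on $\Omega$ with orthonormal basis $(\psi_j)$, then
$$\sum_j\psi_j(\omega)^2=\dim U\qquad\text{for all }\omega.\tag{10}$$
Indeed, the sum does not depend on the basis, so it is translation invariant, and its mean is $\dim U$. Taking $U=V$ gives $\|\phi(\omega)\|^2=d$, so $\phi(\Omega)\subset\mathbf B$.

*Step 3: Deleting few points is harmless.* We claim that, for $d\ge3$ and $Z\subset\Omega$,
$$|Z|\le d^{-3}|\Omega|\quad\Longrightarrow\quad\phi(\Omega\setminus Z)\text{ supports an isotropic measure.}\tag{11}$$
We use the separation argument familiar from the study of limited independence [2].

If the claim fails, $(0,I)$ lies outside the convex hull of the points $(\phi(\omega),\phi(\omega)\phi(\omega)^T)$ with $\omega\notin Z$. There is then a polynomial $f$ of degree at most two in $\phi$ such that $\mathbb Ef=0$ and $f>0$ outside $Z$. Scale it so that $\max_\Omega|f|=1$.

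Such polynomials form a translation-invariant space of dimension at most $(d+1)(d+2)/2$. By (10) and the Cauchy–Schwarz inequality,
$$\frac{2}{(d+1)(d+2)}\le\mathbb Ef^2\le\mathbb E|f|=2\,\mathbb E\max\{-f,0\}\le\frac2{d^3}.$$
This is impossible for $d\ge3$, which proves (11).

*Step 4: The constraints.* To each $x\in\mathbb R^d$ associate the linear functional $\Phi_x$ on $V$ with
$$\Phi_x(1)=1,\qquad\Phi_x(\phi_j)=x_j.$$
For $g\in V$, the inequality $\Phi_x(g)\ge0$ is affine in $x$. Note that
$$\Phi_0(g)=\mathbb Eg,\qquad\Phi_{\phi(\omega)}(g)=g(\omega).\tag{12}$$
Define $\Theta$ by imposing $\Phi_x(g)\ge0$ for each of the following functions $g\in V$:

- (a) $\mathbf 1_{A,a}$, for $1\le|A|\le\ell$;
- (b) $\mathbf 1_{A,a}\cdot\Big(\dfrac{2(h-|A|)}{b}-\displaystyle\sum_{i\notin A}\mathbf 1[z_i=\bar z_i]\Big)$, for $|A|<\ell$ and $\bar z\in\mathbb Z_b^h$;
- (c) $\mathbf 1_{A,a}\cdot(\sqrt{2\Lambda}-u^T\sigma)$, for $|A|=\ell$ and $u\in\mathcal U_m$;
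- (d) $1\pm\tau_j$, for $j=1,\dots,p$.

Each function has positive mean, so the origin is interior to $\Theta$. The number of constraints is at most
$$(b+1)^h(1+b^h+5^m)+2d.$$
Here $(b+1)^h=d^{O(1)}$ and $5^m\le N^{0.81}$. The count is therefore at most $N$ when $C'$ is large enough.

*Step 5: Any $d^C$ constraints are harmless.* The functions in (a) and (d) are nonnegative.

A function in (b) is negative only if a binomial variable with mean $(h-|A|)/b\ge3\Lambda$ exceeds twice its mean. By Chernoff's inequality, this has probability at most $e^{-\Lambda}$.

A function in (c) is negative only if $u^T\sigma>\sqrt{2\Lambda}$. By Hoeffding's inequality, this also has probability at most $e^{-\Lambda}$.

In view of (12),
$$\text{each constraint excludes }\phi(\omega)\text{ for at most a fraction }d^{-C-3}\text{ of all }\omega.\tag{13}$$
If $|S|\le d^C$, the union bound and (11) show that $\mathbf B\cap\Theta_S$ supports an isotropic measure. Theorem 1 now gives (4).

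*Step 6: All constraints together force a small norm.* Fix $x\in\Theta$ and put
$$y_{A,a}=\Phi_x(\mathbf 1_{A,a})\ge0,\qquad c_j=\sum_{|A|=j}\sum_a y_{A,a}^2,$$
so that $c_0=1$.

Fix $(A,a)$ with $|A|=j<\ell$. For $i\notin A$ and $\alpha\in\mathbb Z_b$, let $y^{i,\alpha}=\Phi_x(\mathbf 1_{A,a}\mathbf 1[z_i=\alpha])$. These numbers are nonnegative by (a), and $\sum_\alpha y^{i,\alpha}=y_{A,a}$ by linearity. Choose $\bar z_i$ to maximize $y^{i,\alpha}$ over $\alpha$. Constraint (b) for this word gives
$$\sum_{i\notin A}\sum_\alpha(y^{i,\alpha})^2\le y_{A,a}\sum_{i\notin A}y^{i,\bar z_i}\le\frac{2(h-j)}b\,y_{A,a}^2.$$
Now sum over $(A,a)$. Each partial word on $j+1$ positions is counted $j+1$ times, so
$$(j+1)c_{j+1}\le\frac{2(h-j)}b\,c_j,\qquad\text{and hence}\qquad c_\ell\le\binom h\ell\Big(\frac2b\Big)^\ell.\tag{14}$$

Write $x=(x',x'')$, where $x''$ consists of the last $p$ coordinates. For a subspace $U\subset V$, let $\|\Phi_x\|_U$ be the norm of the restriction of $\Phi_x$ to $U$. Its square is additive over orthogonal sums, and $1+\|x'\|^2=\|\Phi_x\|_{V'}^2$.

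For $|A|=\ell$, the functions $b^{\ell/2}\mathbf 1_{A,a}$ form an orthonormal basis of $\bigoplus_{A'\subset A}H_{A'}$. Every set of at most $\ell$ positions lies in some such $A$. Therefore
$$\|\Phi_x\|_{V_0}^2\le b^\ell c_\ell,\qquad\|\Phi_x\|_{\sigma_jV_0}^2\le b^\ell\sum_{|A|=\ell}\sum_a\Phi_x(\sigma_j\mathbf 1_{A,a})^2.$$
By (c) and (1), $\sum_j\Phi_x(\sigma_j\mathbf 1_{A,a})^2\le8\Lambda\,y_{A,a}^2$. Combining these bounds with (14), and using (d) for $x''$, we obtain
$$\|x'\|^2\le\rho^2:=(1+8\Lambda)\,2^\ell\binom h\ell,\qquad\|x''\|^2\le p.\tag{15}$$

*Step 7: The ratio.* By the binomial theorem and $h\le7b\Lambda$,
$$D\le b^\ell(\gamma b)^\ell\sum_{i=0}^h\binom hi(\gamma b)^{-i}\le(\gamma b^2)^\ell e^{h/(\gamma b)}\le(\gamma b^2)^\ell d^{\zeta}.$$
Together with (8) and $D\le d$, this gives
$$\Big(\frac{b-1}2\Big)^\ell\ge(Dd^{-\zeta})^{1/2-\zeta}\ge d^{-2\zeta}\sqrt D.$$
Since $\binom h\ell(b-1)^\ell\le D$, it follows from (9) that
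$$\rho^2\le(1+8\Lambda)\,d^{2\zeta}\sqrt D=O\Big(d^{2\zeta}(\ln d)^{3/2}\sqrt{d/\ln N}\Big).\tag{16}$$
For large $d$ we thus have $1\le\rho^2\le d/2$. As $p\le d/8$, (15) shows that $\Theta\subset\mathbf B$.

By (15), $\Theta$ also lies in the ellipsoid
$$\frac{\|x'\|^2}{2\rho^2}+\frac{\|x''\|^2}{2d}\le1.$$
Comparing its volume with that of $\mathbf B$, and using $p/d\le\zeta$ and (16), we conclude that
$$\kappa(\mathbf B)\ge\frac1{\sqrt2}\Big(\frac{\sqrt d}\rho\Big)^{1-p/d}\ge\frac{d^{-\zeta/2}}{\sqrt2}\,\frac{\sqrt d}\rho=\Omega\left(\frac{d^{-3\zeta/2}(d\ln N)^{1/4}}{(\ln d)^{3/4}}\right).$$
Since $\xi=2\zeta$, this proves (5) for large $d$. ∎

*Remark 1 (Other initial ellipsoids):* The lower bound does not require starting exactly at $\mathbf B$. Apply statement (iv) with $2C+3$ in place of $C$. Let $k\le d^C$, and let every initial ellipsoid contain $\mathbf B$ and have volume at most $\exp(d^C)\operatorname{Vol}(\mathbf B)$.

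Each ellipsoid in the network descends from an initial one through a chain of accepted updates. The first ellipsoid in a chain with volume below $\operatorname{Vol}(\mathbf B)$ would appear within $1+d^C/\eta$ updates. For large $d$, it would then contain $\mathbf B\cap\Theta_S$ for some $S$ with $|S|\le d^{2C+3}$, contradicting (4). Hence every ellipsoid ever held by a node has $\kappa\ge\kappa(\mathbf B)$.

*Remark 2 (Other update rules):* When all nodes start from $\mathbf B$, the threshold $\eta$ plays no role in statements (iii) and (iv). Nor does it help to intersect the ellipsoids received from neighbors before cutting. Any rule that encloses this intersection, cut by one batch, without increasing the volume must return $\mathbf B$. In particular, statement (iii) applies to the updates of [7].

## V. APPLICATION: CONSTRAINT SELECTION AND SCENARIO SAMPLING

A network may bound $\Theta$ by retaining a list of constraints, selected by exchange as in [8], [16] or drawn at random as in [6]. It may also settle for the probabilistically feasible set that underlies the guarantee of [7],
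$$\Theta^\varepsilon=\Big\{\theta:\ \mathbb P\Big\{q:\theta\notin\bigcap_{i=1}^n\Theta_i(q)\Big\}\le\varepsilon\Big\}.$$
Theorem 2 limits the accuracy of the resulting ellipsoidal error bounds, however they are computed.

*Corollary 1:*

(i) Under Assumption 2, there is a set $S$ of at most $400d^3\ln d$ constraints such that $\Theta_S$ is bounded and $\kappa(\operatorname{MVE}(\Theta_S))\le4(d\ln2N)^{1/4}$.

(ii) For the problem in Theorem 2(iv), every ellipsoid that contains $\Theta_S$ for some $S$ with $|S|\le d^C$ has $\kappa\ge d^{-\xi}(d\ln N)^{1/4}$.

(iii) For the same problem, every probability measure $\mathbb P$ and every $\varepsilon\ge nd^{-C}$, this lower bound also holds for every ellipsoid containing $\Theta^\varepsilon$.

*Proof:* Let $\mathbf J$ be the maximum-volume ellipsoid inscribed in $\Theta$, and let $\mathbf E_0$ be its dilation by the factor $d$ about its center. By John's theorem [12], there is a set $S_0$ of at most $d(d+3)/2$ constraints such that $\mathbf J$ is also the maximum-volume ellipsoid in $\Theta_{S_0}$, and $\Theta_{S_0}\subset\mathbf E_0$.

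Starting from $\mathbf E_0$, perform accepted updates with batches of size two until a $2$-stable ellipsoid is reached. Since $\operatorname{Vol}(\mathbf E_0)\le d^d\operatorname{Vol}(\Theta)$, there are at most $192d^3\ln d$ updates. Let $S$ consist of $S_0$ and the constraints used in them. The final ellipsoid contains $\Theta_S$, and Theorem 2(ii) proves (i).

Statement (ii) follows directly from (4) and (5).

For (iii), each value of $q$ determines $n$ constraints. By (13), the violation probability of $\phi(\omega)$, averaged over $\omega$, is at most $nd^{-C-3}$. Markov's inequality shows that $\phi(\omega)\notin\Theta^\varepsilon$ for at most a fraction $d^{-3}$ of all $\omega$. By (11) and Theorem 1, $\operatorname{MVE}(\mathbf B\cap\Theta^\varepsilon)=\mathbf B$, and (5) completes the proof. ∎

The first two statements form a quantitative Helly theorem for minimum-volume ellipsoids. A subfamily of size $O(d^3\ln d)$ attains the exponent $1/4$, and no polynomial bound on its size permits a smaller exponent in the worst case.

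## VI. CONCLUSION

We determined the worst-case accuracy of minimum-volume ellipsoid consensus for $N$ affine constraints, with $N$ between a large polynomial in $d$ and $e^d$. The answer is sharp up to constants for single cuts, and up to an arbitrarily small power of $d$ for batches of size $2\le k\le d^C$. A second constraint per update lowers the exponent from $1/2$ to $1/4$, and no fixed polynomial batch size lowers it further. The obstruction requires asymmetry, since pairs give a ratio $O(\sqrt{\ln N})$ on centrally symmetric polytopes.

The main lower bound is asymptotic, and its exponent $C'$ grows rapidly as $\xi$ decreases. We have not determined whether the factor $d^{-\xi}$ can be replaced by a polylogarithmic one, nor the worst case when $N$ is only slightly larger than $k$.
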